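# Sharp Bounds for the Local Growth Function of Nearly Correct Learning Methods

Claude

*Autonomous unpublished manuscript*

The trade-off between the incorrectness degree of a learning method and its local growth function is determined. For training and testing sets of equal length and a permitted fraction $0<\sigma<1/2$ of training errors, the local growth function can be bounded independently of the length if and only if the algorithm family has finite Littlestone dimension $d$. The best bound is $\sigma^{-(d-1)}$ for targets in the family and $\sigma^{-d}$ for arbitrary targets, up to factors $C^{\pm d}$. All partitions of the data are counted, and the data need not be random.

We use the notation of [1]. Let $X$ be an infinite object space and $A$ a nonempty family of algorithms $X\to\{0,1\}$. Let $X^L$ consist of $L=l+k$ distinct objects with given outputs. Write $\operatorname{er}(a,S)$ for the number of errors of $a$ on a set $S$. The set $X^L$ is called *realizable* if $\operatorname{er}(a,X^L)=0$ for some $a\in A$.

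A learning method $\mu$ assigns an algorithm, not necessarily in $A$, to every set of $l$ objects with outputs. It does not see the $k$ testing objects. The local family $A_L^l(\mu,X^L)$ consists of the algorithms $\mu(X^l)$ for all $l$-element subsets $X^l\subset X^L$. The local growth function $\Delta_L^l\le |A_L^l|$ counts their distinct error vectors on $X^L$. The incorrectness degree $\sigma_L^l$ is the largest of their training error frequencies.

The bound of [1, Theorem 2] depends on the method only through $\Delta_L^l$ and $\sigma_L^l$. Either quantity alone is easy to minimize. A constant method has $\Delta_L^l=1$, and error minimization has $\sigma_L^l=0$ on realizable sets. We ask how small the first can be made at a prescribed value of the second.

**Definition 1.** A method $\mu$ has *tolerance* $s$ if, for every training set $X^l$,
$$\operatorname{er}(\mu(X^l),X^l)\le \min_{a\in A}\operatorname{er}(a,X^l)+s .$$

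Such a method has $\sigma_L^l\le s/l$ on realizable sets.

A *decision tree* is a finite binary tree in which each internal vertex $v$ carries an object $x_v$ and has children $v0$ and $v1$. An algorithm $a$ reaches a leaf by making the turn $a(x_v)$ at each vertex $v$ that it meets.

**Definition 2** [2]. The *Littlestone dimension* $\dim F$ of a family $F$ is the supremum of the depths of complete decision trees in which every leaf is reached by a member of $F$. We set $\dim\varnothing=-1$.

Thus $\dim F=0$ means that $|F|=1$. Put $F_{x,b}=\{a\in F: a(x)=b\}$. If $0\le\dim F<\infty$, then
$$\min\{\dim F_{x,0},\dim F_{x,1}\}<\dim F\quad\text{for every }x. \tag{1}$$
Below, $c$ and $C$ denote positive absolute constants, whose values may change between formulas.

**Theorem 1.** *Let $\dim A=d$, where $1\le d<\infty$, and let $0<s\le l$.*

(a) *Some method of tolerance $s$ satisfies $|A_L^l|\le C^d(L/s)^d$ on all sets $X^L$.*

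(b) *Some method of tolerance $s$ satisfies $|A_L^l|\le C^d(1+k/s)^{d-1}$ on all realizable sets $X^L$.*

**Theorem 2.** *Let $d\ge1$, $0<1600s\le k\le l$, and $s\ge (k/s)^{d+1}$. There is a family $A$ of dimension $d$, depending only on $d$ and $k/s$, with the following properties.*

(a) *Every method of tolerance $s$ has $\Delta_L^l>\frac1{100}\left(\frac{k}{24s}\right)^{d}$ on some set.*

(b) *Every method with $\sigma_L^l\le s/l$ on realizable sets has $\Delta_L^l>\frac1{100}\left(\frac{k}{24s}\right)^{d-1}$ on some realizable set.*

**Theorem 3.** *Let $\dim A=\infty$. Every method with $l\sigma_L^l<\lfloor l/2\rfloor$ on realizable sets has $\Delta_L^l\ge k+1$ on some realizable set.*

To combine these results, take $k=l$ and $s=\sigma l$, and put
$$\Lambda(A,\sigma)=\limsup_{l\to\infty}\ \min_\mu\ \max_{X^{2l}}\ \Delta_{2l}^l(\mu,X^{2l}).$$
The maximum is over realizable sets, and the minimum is over methods whose incorrectness degree on such sets is at most $\sigma$.

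**Corollary 1.** *Let $0<\sigma<1/2$. Then $\Lambda(A,\sigma)<\infty$ if and only if $\dim A<\infty$. For every $d\ge1$,*
$$c^d\sigma^{-(d-1)}\le\sup_{\dim A=d}\Lambda(A,\sigma)\le C^d\sigma^{-(d-1)} .$$
*For arbitrary sets and methods of tolerance $\sigma l$, the same holds with $\sigma^{-d}$ in place of $\sigma^{-(d-1)}$.*

For $\sigma>1/1600$, the lower bounds follow simply from $\Delta_L^l\ge1$.

The closest earlier results concern random training sets. A family of finite Littlestone dimension can be learned so that, with high probability, the output belongs to a bounded list depending on the distribution [3–5]. For arbitrary targets, see [6, 7]. Such results control typical training sets, whose error frequencies are all close to one another. The local growth function counts every training subset, however unrepresentative. The answers differ: for realizable random data, the list size need not depend on the accuracy, while Theorem 2 forces the factor $\sigma^{-(d-1)}$.

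It also matters that the testing objects are hidden. If they were known, Haussler's packing theorem [8] would give a bound independent of $l$ for every family of finite VC-dimension, in contrast to Theorem 3.

The proof of Theorem 1 is closest to the work of Moran and Yan on private learning [9]. They grade algorithms by a rank and bound the number of candidates by majority votes in nearly unanimous families. Counts based on their rank have the form $(2d+2)^d$ for a single training set; see [10]. Iterated majority votes are also studied in [11]. The sharp bound requires two further steps. A single vote is allowed to raise the rank by many units, which removes the factor $d^d$. An entropy estimate then keeps the exponent equal to $d$, although the votes are only known to form families of dimension at most $5d$.

We begin with a weighted version of the path count used in online learning [12]. Until the end of the proof of Theorem 1, $d=\dim A$ and $D=5d$. Entropies use natural logarithms, and $\operatorname{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$. All random variables take finitely many values.

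**Lemma 1.** *Let $z$ be a uniformly random leaf of a decision tree with $T$ leaves, and let $a\in A$ be random and jointly distributed with $z$. For an internal vertex $v$, let $\pi_v$ be the probability that the path to $z$ passes through $v$. Conditionally on this event, let $\eta_v$ be the conditional entropy of the turn at $v$ given $a(x_v)$.*

*Let $\rho_1,\dots,\rho_d\in(0,1]$ and $M_r=(\rho_1\cdots\rho_r)^{-1}$. Suppose that numbers $\kappa_v\ge0$ satisfy $\kappa_v\ge\rho_r$ whenever more than $M_r$ leaves lie below $v$, for $1\le r\le d$. Then*
$$\ln T\le \ln M_d+\sum_v\pi_v(\kappa_v+\eta_v). \tag{2}$$

**Proof.** Set $M_0=1$ and $M_{-1}=0$. Let $p_v(b\mid\alpha)$ be the probability of the turn $b$, given that the path passes through $v$ and $a(x_v)=\alpha$. If this event has probability zero, use any distribution. For a leaf $z$ below $v$, put
$$w_v(z,a)=\prod_u\frac{p_u(b_u\mid a(x_u))}{1+\kappa_u},$$
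where $u$ runs over the internal vertices of the path from $v$ to $z$, and $b_u$ is the turn at $u$. For $V\subseteq A$, put
$$W(v,V)=\sum_{z\text{ below }v}\ \max_{a\in V}w_v(z,a),\qquad W(v,\varnothing)=0.$$

We show by induction from the leaves that $W(v,V)\le M_r$, where $r=\dim V\ge0$. This is clear if at most $M_r$ leaves lie below $v$, since $w_v\le1$. Otherwise, the induction hypothesis and (1) give
$$W(v,V)\le\frac1{1+\kappa_v}\sum_{\alpha,b}p_v(b\mid\alpha)\,W(vb,V_{x_v,\alpha})\le\frac{M_r+M_{r-1}}{1+\kappa_v}\le M_r .$$

At the root we obtain $\mathrm E\,w(z,a)\le M_d/T$. Also,
$$\mathrm E\ln w(z,a)=-\sum_v\pi_v\bigl(\ln(1+\kappa_v)+\eta_v\bigr).$$
Jensen's inequality yields (2). ∎

**Definition 3.** A finite nonempty family $F$ is *$j$-thick*, where $j\ge1$, if every subfamily with at least $|F|/2$ members has dimension at least $j$. An algorithm $h$ is a *$\gamma$-center* of $F$ if, at each $x\in X$, at most $\gamma|F|$ members of $F$ differ from $h$.

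Fix $0<\omega\le 1/(320d)$ and define *layers* as follows. Put $H_0=A$. For $t\ge1$, let $H_t$ consist of all $\omega j$-centers of $j$-thick subfamilies of $H_{t-j}$, for $1\le j\le t$. The layers do not depend on the data.

**Lemma 2.** (i) *For every $h\in H_t$, there is a random $a\in A$ such that $\mathrm P\{a(x)\ne h(x)\}\le2\omega t$ for all $x$.*

(ii) *If $H_t\neq\varnothing$, then $t+\dim H_t\le D$.*

(iii) *If, in addition, $\omega\le1/(10d^2)$, then $\dim H_t\le d-1$ for $t\ge1$.*

**Proof.** (i) We construct by induction a *witness* for each $h\in H_t$. This is a random triple $(\tau,z,a)$, where $\tau$ is a complete decision tree of depth $t$, the leaf $z$ is uniform given $\tau$, and $a\in A$. We require the inequality in (i). We also require, for each $i\le t$, that $a$ disagree with the $i$th turn of the path to $z$ with probability at most $2\omega t$. For $t=0$, take $a=h$.

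Call a set of $2^j$ algorithms a *$j$-block* if they reach all leaves of some complete tree of depth $j$. A $j$-block in a layer $H_u$ whose members have witnesses can be *grafted* as follows. Draw independent witnesses for its members, and attach the tree of each member to the leaf that it reaches. Then choose a member $g$ uniformly and take its $z$ and $a$.

The result is a random complete tree of depth $u+j$ with a conditionally uniform leaf. The algorithm $a$ disagrees with each turn with probability at most $2\omega u$. For the first $j$ turns, this holds because, given $g$, they are values of $g$ at fixed objects.

Now let $h$ be an $\omega j$-center of a $j$-thick family $F\subseteq H_{t-j}$. Remove disjoint $j$-blocks from $F$ until less than half of it remains. Choose one of these blocks uniformly and graft it. The chosen member $g$ is uniform on more than half of $F$, so $\mathrm P\{g(x)\ne h(x)\}\le2\omega j$. Hence
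$$\mathrm P\{a(x)\ne h(x)\}\le2\omega(t-j)+2\omega j,$$
and we have a witness for $h$.

(ii) Let $t\le D$, and let $H_t$ contain a $j$-block, $j\ge0$. Grafting gives a tree of depth $n=t+j$ with disagreement probabilities at most $2\omega D\le1/32$. Apply Lemma 1 conditionally on the tree, with $\rho_r=\kappa_v=1/4$. Each $\eta_v$ is at most the entropy of the disagreement indicator at $v$. Averaging and using the concavity of $\operatorname{Ent}$, we obtain
$$n\ln2\le d\ln4+n\bigl(1/4+\operatorname{Ent}(1/32)\bigr).$$
Since $\operatorname{Ent}(1/32)<0.14$, this gives $n\le5d$.

If $t$ were the least index above $D$ with $H_t\neq\varnothing$, some layer $H_{t-j}$ with $t-j\le D$ would have dimension at least $j$. This contradicts the inequality just proved.

(iii) We claim that, for $h\in H_t$ with $t\ge1$, at least two members of $A$ agree with $h$ on any $d$ given objects. Let $h$ be an $\omega j$-center of a $j$-thick family $F\subseteq H_{t-j}$. Since $d\omega j\le d\omega D\le1/2$, at least half of $F$ agrees with $h$ on these objects. By thickness, this part has at least two members. If $t=j$, the claim follows. Otherwise, apply induction to one of them.

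Thus, if $H_t$ reached all leaves of a complete tree of depth $d$, two distinct members of $A$ would reach each leaf. This would give $\dim A>d$. ∎

Fix $0<\theta\le 1/(320d)$, and put $N_j=1/(\theta^jj!)$ and $N_{-1}=0$. Then
$$N_{j-1}=\theta jN_j,\qquad \theta j\le1/64\qquad(0\le j\le D).$$

**Definition 4.** A finite family is *scattered* if, for every $j\geq 1$, none of its $j$-thick subfamilies has a $\theta j$-center.

**Lemma 3.** *Let $G$ be scattered and $\dim G\le D$.*

(i) *Every $F\subseteq G$ satisfies $|F|\le N_{\dim F}$.*

(ii) *Put $\beta=2\theta D$. Suppose that, for each $g\in G$, there is a random $a\in A$ with $\mathrm P\{a(x)\ne g(x)\}\le\beta$ for all $x$. Then $|G|\le e^{41D}N_d$.*

**Proof.** (i) Use induction on $j=\dim F$, the cases $j\le0$ being clear. Suppose that $|F|>N_j$. By (1), at each $x$ one of the parts $F_{x,0},F_{x,1}$ has at most $N_{j-1}<\theta j|F|$ members. The majority vote is therefore a $\theta j$-center. Every subfamily containing at least half of $F$ has more than $N_{j-1}$ members, so $F$ is $j$-thick. This is a contradiction.

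(ii) For $F\subseteq G$ with $|F|\ge2$, put
$$\gamma(F)=\max_x\min_b|F_{x,b}|/|F| .$$
For $1\le j\le D$,
$$\gamma(F)\le\theta j\quad\Longrightarrow\quad |F|\le2N_{j-1}\le N_j. \tag{3}$$
Indeed, such an $F$ has a $\theta j$-center, so it is not $j$-thick. Hence some subfamily containing at least half of $F$ has dimension below $j$, and (i) applies to it. Taking $j=1$ shows that always $\gamma(F)>\theta$, because a two-element family has $\gamma(F)=1/2$.

Split $G$ recursively at objects attaining $\gamma$, until single algorithms remain. Let $F_v$ be the family at a vertex $v$, and put $\gamma_v=\gamma(F_v)$. Choose $g\in G$ uniformly, and then choose its random $a$. By (3), Lemma 1 applies with $\rho_r=\theta r$ and $\kappa_v=\gamma_v$. Thus
$$\ln|G|\le\ln N_d+\sum_v\pi_v\gamma_v+\sum_v\pi_v\eta_v. \tag{4}$$

At a vertex $v$, the dimension of the current family drops with probability at least $\gamma_v$, by (1). It drops at most $D$ times along a path. Therefore,
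$$\sum_v\pi_v\gamma_v\le D. \tag{5}$$

Next, Jensen's inequality gives
$$\operatorname{Ent}(p)\le2\ln\bigl(\sqrt p+\sqrt{1-p}\bigr)\le2\sqrt{p(1-p)}.$$
Let $P(\alpha,b)$ be the joint distribution of $a(x_v)$ and $g(x_v)$, given $g\in F_v$. The disagreement bound $\beta$ holds for each $g$ separately. Hence $P(\alpha,0)P(\alpha,1)\le\beta\gamma_v$ for both values of $\alpha$, and
$$\eta_v\le2\sum_\alpha\sqrt{P(\alpha,0)P(\alpha,1)}\le4\sqrt{\beta\gamma_v}.$$
Call the turn into the smaller part at a vertex *rare*, breaking ties arbitrarily. It has probability $\gamma_v$, so
$$\sum_v\pi_v\eta_v\le4\,\mathrm E\sum_{\text{rare turns of }g}\sqrt{\beta/\gamma_v}. \tag{6}$$

For $1\le j\le D$, a path has at most $2j$ rare turns with $\gamma_v\le\theta j$. Indeed, by (3), the family before the first of them has size at most
$$N_j\le(3/(\theta j))^j\le(\theta j)^{-2j},$$
and each such turn multiplies the size by at most $\theta j$.

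In particular, at most $2D$ rare turns of a path have $\gamma_v\le\theta D$. Order their values as $\gamma_{(1)}\le\gamma_{(2)}\le\cdots$. Since $\gamma_{(i)}>\theta$, we have $i\le2\lceil\gamma_{(i)}/\theta\rceil\le4\gamma_{(i)}/\theta$. These turns contribute at most
$$\sum_{i\le2D}\sqrt{8D/i}\le8D$$
to the inner sum in (6). Every other rare turn contributes at most $\sqrt2$, and the expected number of rare turns is at most $D$, by (5). Thus $\sum_v\pi_v\eta_v\le40D$, and (4) completes the proof. ∎

**Proof of Theorem 1.** Put $K=L/s$ in case (a) and $K=1+k/s$ in case (b). Let $\theta=1/(320dK)$. Take $\omega=\theta$, except in case (b) with $K>d$, where we take $\omega=1/(320d^2)$. In all cases, $\theta\le\omega$.

The method chooses a pair $(h,t)$ with $h\in H_t$ that minimizes
$$\operatorname{er}(h,X^l)-\frac{s}{D}\,t, \tag{7}$$
and outputs $h$. By Lemma 2, $t\le D$, so the minimum exists. Comparison with $H_0=A$ shows that the method has tolerance $s$. In both cases of the theorem, every output makes at most $Ks$ errors on $X^L$.

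Let $G_t$ be the set of algorithms chosen together with the index $t$ on some training subset of $X^L$. Let $E(h)\subseteq X^L$ be the set of errors of $h$. Minimality in (7) gives
$$|E(h)\setminus E(g)|\ge sj/D\qquad(g\in G_t,\ h\in H_{t+j}). \tag{8}$$
This has the following consequence.

(∗) *If $F\subseteq G_t$ is $j$-thick and has an $\omega j$-center $h$, then, at some $x\in E(h)$, more than $\theta j|F|$ members of $F$ differ from $h$.*

Indeed, $h\in H_{t+j}$ and $\omega j\le1/2$. Each error of $h$ is shared by at least half of $F$, so $|E(h)|\le2Ks$. Summing (8) over $g\in F$, we find $x\in E(h)$ at which the number of members differing from $h$ is at least
$$\frac{sj|F|}{2KsD}=\frac{j|F|}{10dK}>\theta j|F| .$$

By (∗), every $G_t$ is scattered. If $\omega=\theta$, Lemmas 2 and 3 give
$$|A_L^l|\le(D+1)e^{41D}N_d\le C^dK^d,$$
since $N_d\le(960K)^d$. This proves (a). It also proves (b) for $K\le d$, because the extra factor $K\le2^d$ is absorbed into $C^d$.

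There remains case (b) with $K>d$. Lemmas 2(iii) and 3(i) give $|G_t|\le N_{d-1}$ for $t\ge1$. To bound $G_0$, fix $a^*\in A$ with $E(a^*)=\varnothing$. We show by induction on $j=0,\dots,d$ that
$$F\subseteq G_0\setminus\{a^*\},\quad\dim(F\cup\{a^*\})\le j\quad\Longrightarrow\quad|F|\le N_{j-1}/\omega. \tag{9}$$

For $j=0$, the family $F$ is empty. Let $j\ge1$, and suppose that $|F|>N_{j-1}/\omega$. By (1) and Lemma 3(i), the majority vote $h$ of $F$ is an $\omega j$-center, and $F$ is $j$-thick. Take $x$ from (∗), and let $F'$ consist of the members of $F$ that differ from $h$ at $x$. Then
$$|F'|>\theta jN_{j-1}/\omega\ge N_{j-2}/\omega .$$
The members that agree with $h$ at $x$ form at least half of $F$, so they have dimension at least $j$. Since $x\in E(h)$, the algorithm $a^*$ differs from $h$ at $x$. Hence $\dim(F'\cup\{a^*\})\le j-1$ by (1), contrary to the induction hypothesis. This proves (9).

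Taking $j=d$, we conclude that
$$|A_L^l|\le1+(320d^2+D)N_{d-1}\le C^dK^{d-1},$$
because $N_{d-1}\le3^d(320K)^{d-1}$. ∎

**Proof of Theorem 2.** By Bertrand's postulate, there is a prime $q$ with $k/(24s)<q\le k/(12s)$. In particular, $q>66$. Let $V$ be a vector space of countably infinite dimension over $\mathbb F_q$, and let $X=V\times\mathbb N$. Let $A$ consist of the indicators of the sets $W\times\mathbb N$, where $W$ is a subspace of linear dimension at most $d$.

Any $d$ independent vectors admit all labelings, so $\dim A\ge d$. Conversely, in any decision tree, follow the path that answers 0 precisely when the queried vector lies in the span of those previously answered 1. No member of $A$ follows this path for $d+1$ steps. Thus $\dim A=d$.

Case (b) with $d=1$ is trivial. Otherwise, put $n=d+1$ in case (a) and $n=d$ in case (b). Then $n\ge2$ and $s\ge q^n$. Choose an integer $r$ such that $m=r(q^{n-1}-1)$ lies between $2s$ and $3s$.

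The positions of $X^L$ with output 1 will be indexed by
$$P=(\mathbb F_q^n\setminus\{0\})\times\{1,\dots,r\},\qquad 2m\le|P|\le(q+1)m\le k/2.$$
The other $L-|P|$ positions have output 0 and are called negative. For a hyperplane $U\subset\mathbb F_q^n$, let $P_U$ be the set of the $m$ positions $(u,i)$ with $u\in U$. Distinct hyperplanes satisfy $|P_U\cap P_{U'}|\le m/q$.

Fill the positions at random. For large $T$, choose a uniformly random linear map $\varphi:\mathbb F_q^n\to\mathbb F_q^T\subset V$. At position $(u,i)$, place $(\varphi(u),\xi_{u,i})$, where the $\xi_{u,i}$ are independent and uniform on $\{1,\dots,T\}$. At the negative positions, place independent uniform elements of $\Omega=\mathbb F_q^T\times\{1,\dots,T\}$.

Call the filling *regular* if all objects are distinct and no negative vector lies in the image of $\varphi$. This event has probability $1-o(1)$ as $T\to\infty$. In case (b), regular fillings are realizable. We may assume that $\Delta_L^l\le q^{n-1}$ for all regular fillings, since otherwise the theorem holds.

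Independently of the filling, choose a uniform hyperplane $U$. Train on $P_U$ together with a uniform set of $l-m$ negative positions. Let $h$ be the resulting algorithm, with $h=0$ if two training objects coincide. For a regular filling, $h$ makes at most $s$ training errors. In case (a), this holds because the subspace $\varphi(U)$ gives an algorithm in $A$ with no training errors.

The number of negative testing positions is $k'=k-|P|+m$, and $k/2\le k'\le l-m$. Thus at least half of the negative positions are used for training.

Fix a regular filling and an error vector with at least $4s$ errors at negative positions. The expected number of these errors that fall in the training set is at least $2s$. By the Chernoff bound, which remains valid for sampling without replacement [13], this number is at most $s$ with probability at most $e^{-s/4}$. A union bound over the error vectors shows that the expected number of ones of $h$ at negative testing positions is at most
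$$4s+kq^{n-1}e^{-s/4}+o(1)\le5s$$
for large $T$. Here we used $kq^{n-1}\le24s^2$ and $s\ge1600^2$.

Given the partition, each testing object is uniform on $\Omega$ and independent of the training objects. This includes the positive ones, since $\varphi(u)$ is independent of $\varphi|_U$ for $u\notin U$. Hence $h$ equals 1 with the same probability at all testing positions. There are at most $k'$ positive testing positions, so the expected number of ones of $h$ on $P$ is at most $m+5s\le4m$.

By Markov's inequality, there is a regular filling for which $h$ has at most $8m$ ones on $P$ with probability greater than $1/3$. Fix this filling. Say that an output *serves* $U$ if it has at most $8m$ ones on $P$ and at least $m/2$ ones on $P_U$. There are at least $q^{n-1}$ hyperplanes. Since $s\le m/2$, more than a third of them are served by members of $A_L^l$.

One error vector cannot serve 32 hyperplanes, because the number of ones on $P$ would then be at least $16m-\binom{32}2m/q>8m$. Therefore $\Delta_L^l>q^{n-1}/93$. ∎

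**Proof of Theorem 3.** We adapt the Ramsey argument for thresholds from [3]. By a theorem of Shelah (see [3]), if $\dim A=\infty$, then for every $n$ there are objects $x_1,\dots,x_n$ and algorithms $a_1,\dots,a_n\in A$ such that $a_j(x_i)=1$ exactly when $i\le j$. Order these objects by their indices. The *standard outputs* on an $l$-element subset are 1 on its first $\lfloor l/2\rfloor$ objects and 0 on the rest.

Color each $(l+1)$-element subset by the following table. For each of its elements in turn, omit that element, train with the standard outputs, and record the resulting values on all $l+1$ objects. For large $n$, Ramsey's theorem gives a homogeneous set of $L+1$ objects. Let $X^L$ consist of its first $L$ objects.

For every training subset of $X^L$ with standard outputs, the value of the generated algorithm at the $p$th training object is a constant $\alpha_p$. To see this, adjoin the last object of the homogeneous set. Likewise, its value at a testing object preceded by exactly $p$ training objects is a constant $\alpha'_p$. The $\alpha_p$ are not all equal, since there are fewer than $\lfloor l/2\rfloor$ training errors. Hence, for some $p$, the values $\alpha'_{p-1},\alpha_p,\alpha'_p$ are not all equal.

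Consider the block of objects numbered $p,\dots,p+k$ in $X^L$. Train on all objects outside the block and one object inside it. The standard outputs on these $k+1$ training sets come from a single threshold labeling of $X^L$, which is realizable. The generated algorithms take the values
$$(\underbrace{\alpha'_{p-1},\dots,\alpha'_{p-1}}_{i},\ \alpha_p,\ \underbrace{\alpha'_p,\dots,\alpha'_p}_{k-i}),\qquad i=0,\dots,k,$$
on the block. These vectors are pairwise distinct. ∎

Method (7) may generate algorithms outside $A$. The finiteness criterion does not depend on this freedom.

**Corollary 2.** *Under the assumptions of Theorem 1, some method with values in $A$ and tolerance $2s$ satisfies $|A_L^l|\le C^d(L/s)^{d+2}$ on all sets.*

**Proof.** Take the method of case (a), with $K=L/s$ and $\beta=2\theta D=1/(32K)$. We sparsify as in [14], using two facts stated there. First, the dual of a family of VC-dimension at most $d$ has VC-dimension below $2^{d+1}$. Second, on a set system of VC-dimension $v$, any distribution is approximated within $\beta$ by a list of $O(v/\beta^2)$ points.

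The VC-dimension of $A$ is at most $d$. By Lemma 2(i), we can therefore fix, for each $h$ in the layers, a list of $O(2^dK^2)$ members of $A$ of which at most a fraction $2\beta$ differ from $h$ at any object. Replace the output $h$ by the member of its list with the fewest training errors. By averaging, this adds at most $2\beta l\le s$ errors. ∎

These results show what localization can contribute to the bounds of [1]. For $k=l$, Corollary 2 of [1] bounds by $1.5\Delta_L^le^{-\varepsilon^2l}$ the fraction $Q_{\nu,\varepsilon}^{l,l}$ of partitions on which the testing error frequency exceeds the training one by more than $\varepsilon$. For method (7) with tolerance $\sigma l$, it gives
$$Q_{\nu,\varepsilon}^{l,l}(\mu,X^L)<(C/\sigma)^de^{-\varepsilon^2l}$$
on every set, with a coefficient independent of $L$. Monotone classifiers on an infinite partially ordered set contain thresholds of every length. By Theorem 3, their local growth function cannot be bounded at any fixed incorrectness degree below $1/2$.

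The constants have not been optimized, and no claim is made about computational efficiency. The matching lower bounds are proved only for $k\le l$ and sufficiently long sets. The exact exponent for methods with values in $A$ is not determined here.
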